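# An Adaptive Algorithm with Regret Õ(τ + √T/τ) Against the Optimal Base-Stock Policy in Lost Sales Inventory Systems with Censored Demand

Claude

*Autonomous unpublished manuscript*

A manager runs a lost sales inventory system with lead time $\tau$ for $T$ periods, sees sales but not demand, and is compared with the best base-stock policy for the unknown demand distribution. Huh, Janakiraman, Muckstadt and Rusmevichientong obtained total regret $O(T^{2/3})$. Later work reached order $\sqrt T$, with a coefficient that grows with $\tau$ or, at best, does not depend on it. We show that the minimax regret is $\tau+\sqrt T/\tau$, up to logarithmic factors, when demand has a bounded second moment and a dispersion bounded away from zero. For $\tau$ at least a constant times $\log T$, our upper bound has no logarithm and is within a factor $O(\sqrt{\log\tau})$ of our lower bound. The analysis rests on a shortest-path representation of base-stock policies, which yields a quantitative gap between base-stock and constant-order costs.

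*Key words:* Base-Stock Policy; Constant-Order Policy; Censored Demand; Lost Sales; Minimax Regret

---

## 1. Introduction

Consider a single product whose orders take $\tau\ge1$ periods to arrive and whose unmet demand is lost. Holding and lost sales costs are linear. Demands are independent with a common unknown distribution, and only sales are recorded. The *regret* of a policy is its expected cost over $T$ periods minus $T$ times the long-run average cost of the best base-stock policy.

A longer lead time delays feedback and enlarges the state, so one expects it to increase the regret. We show that it has the opposite effect on the $\sqrt T$ term. Our algorithm has regret $\tilde O(\tau+\sqrt T/\tau)$, where $\tilde O$ hides logarithmic factors. For $\tau=T^{1/4}$ its regret is $O(T^{1/4})$, whereas every earlier guarantee known to us is of order $\sqrt T$ or larger.

### 1.1 Connections to the Literature

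Huh et al. [7] introduced this problem. Their main result (Theorem 6 there) gives regret $O(T^{2/3})$, with a constant exponential in $\tau$, when bounds $\underline M\le S^*\le\overline M$ on the optimal level are known. Zhang, Chao and Shi [17] improved the rate to $O(\sqrt T)$, still with an exponential constant, and showed that the exponent of $T$ is optimal. Agrawal and Jia [1] obtained $\tilde O(\tau\overline M\sqrt T)$. Lyu, Zhang and Xin [11] treat discrete demand and capped base-stock policies, and Amiri, Sinclair and Udenio [2] treat nonstationary demand.

The closest result is that of Chen, Jiang, Zhang and Zhou [5]. For bounded demand, they prove regret $O((\tau+\sqrt T)\log T)$ against the best constant-order policy. When $\tau$ is at least of order $\log T$, the same bound holds against the optimal policy, and hence against the best base-stock policy.

Our first contribution is to divide the $\sqrt T$ term by $\tau$ for the base-stock benchmark (Theorem 4), and to prove a nearly matching lower bound (Theorem 7). From [5] we take the idea of lowering a constant order while simulating all smaller orders from sales. Our accounting by marginal order rates is in the spirit of single-unit decompositions [14]. For short lead times we use a variant of the sample-derivative methods of [7, 17], together with projected gradient descent [18].

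Our second contribution concerns the system with known demand. Reiman [15] showed, in a Poisson model, that constant orders overtake base-stock policies when the lead time is long. Goldberg et al. [6] proved that constant orders are asymptotically optimal, and Xin and Goldberg [16] proved that the optimality gap is exponentially small in $\tau$. We need a strict advantage that is uniform over demand distributions. Theorem 3 shows that once the mean leftover stock exceeds a constant times $1/\tau$, a constant order wins by the square of that stock. The proof pays for a detour to reach a better path, as do the bypass arguments of first-passage percolation [4, 12].

### 1.2 Organization

Section 2 defines the model, and Section 3 compares base-stock and constant-order costs. Section 4 presents the algorithm, its regret bound and the lower bounds. Two longer proofs appear in the appendices.

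## 2. Problem Formulation and Model Description

Demands $D_1,D_2,\dots$ are independent copies of $D\ge0$, which has distribution function $F$ and mean $\mu$. The system starts with no stock and no outstanding orders.

In period $t$, the order $Q_{t-\tau}$ arrives and the on-hand stock becomes $I_t=X_{t-1}+Q_{t-\tau}$. The manager orders a real quantity $Q_t\ge0$, sells $y_t=\min\{I_t,D_t\}$, and is left with $X_t=I_t-y_t$. The cost is $hX_t+b(D_t-y_t)$, where $b,h>0$. Orders may depend only on past sales.

Put $m=\tau+1$ and $\kappa=b/h$. Let $Y_t=y_1+\dots+y_t$, and let $P_t$ be the inventory position after ordering. Then $Y_t=0$ for $t<m$, and for $t\ge m$,

$$X_t=P_{t-\tau}-(Y_t-Y_{t-m}),\qquad Y_t=\min\{Y_{t-1}+D_t,\;Y_{t-m}+P_{t-\tau}\}.\tag{1}$$

Summing the first identity shows that the cost of the first $n\ge m$ periods is

$$h\sum_{t\le n-\tau}P_t+b\sum_{t\le n}D_t-(b+hm)Y_n+h\sum_{t=n-\tau}^{n}(Y_n-Y_t).\tag{2}$$

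The last sum lies in $[0,mP_{n-\tau}]$.

The base-stock policy with level $S$ keeps $P_t=S$. Let $g(S)$ be its long-run average cost, and let $S^*$ minimize $g$. The regret is

$$R(T)=E\sum_{t\le T}\big[hX_t+b(D_t-y_t)\big]-T\,g(S^*).$$

**Assumption 1.** *The manager knows $u,\sigma>0$ such that $E D^2\le u^2$ and $E(D-\mu)^+\ge\sigma u$.*

Every nonconstant demand with finite variance satisfies these inequalities for some $u$ and $\sigma$. Demand may be unbounded and may have atoms. We choose units so that $u=1$, and hence $\sigma\le\mu\le1$.

Constants, including $c$, $C$ and those in $O(\cdot)$, are positive and depend only on $b,h,\sigma$. They never depend on $\tau$, $T$ or $F$, and $c,C$ may change between occurrences.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have for every $\lambda\ge0$

$$Ee^{-\lambda D}\le e^{-\lambda\mu+\lambda^2/2},\qquad\text{and so}\qquad \mathbb P(D_1+\dots+D_k\le x)\le e^{\sigma x-k\sigma^2/2}.\tag{3}$$

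## 3. Long-Run Average Costs Under Base-Stock and Constant-Order Policies

We first express each of the two costs through a path optimization. The main result of the section, Theorem 3, then compares them.

### 3.1 Base-Stock Policies and Shortest Paths

Fix $S\ge0$. A *path* moves along the integers by *short steps* $x\to x+1$, which cost $D_{x+1}$, and *long steps* $x\to x+m$, which cost $S$. Let $\pi(s,t)$ be the least cost of a path from $s$ to $t$.

By the subadditive ergodic theorem [10], $\pi(0,t)/t$ converges almost surely and in mean to
$$r(S)=\inf_t E\pi(0,t)/t\le\min\{\mu,S/m\}.$$
Put $H(S)=S-m\,r(S)$, and write $Y^S_t$ for cumulative sales under level $S$. The next lemma identifies $r(S)$ as the sales rate and $H(S)$ as the mean leftover stock. Its convexity statement goes back to [8].

**Lemma 1.**

*(a) $g(S)=hH(S)+b(\mu-r(S))$, and $g$ is convex and continuous. This holds for any demand with finite mean.*

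*(b) $S^*\le m+\kappa$, and $EY_n^S\ge n\,r(S)-m$ for $n\ge m$.*

*(c) If $\int|\hat F-F|\le\varepsilon$, the cost function $\hat g$ under $\hat F$ satisfies $|\hat g-g|\le(2b+hm)\varepsilon$.*

*Proof.* Unfolding (1) gives $Y_t^S=\min_{0\le s<m}\pi(s,t)$ for $t\ge m$. Therefore
$$\pi(0,t)-(D_1+\dots+D_\tau)\le Y^S_t\le\pi(0,t).$$
This proves the bound on $EY^S_n$. With (2), it also gives $g(S)=hS+b\mu-(b+hm)r(S)$, which is the formula in (a).

As a function of $S$, $\pi(0,t)$ is a minimum of affine functions with slopes in $[0,t/m]$. Hence $r$ is concave and Lipschitz, which completes (a). If $g(S)\le g(0)=b\mu$, then $H(S)\le\kappa$ and so $S\le m+\kappa$.

For (c), couple the demands so that $E|D_t-\hat D_t|\le\varepsilon$. Then $\mu$ and $E\pi(0,t)/t$ each change by at most $\varepsilon$. □

### 3.2 Constant-Order Policies

Let $d=\sigma/(6\kappa+3)$, and call a rate $\rho$ *safe* if $0\le\rho\le\mu-d$. For a safe rate put
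$$\xi_i=\rho-D_i\le1,\qquad Z_k=\xi_1+\dots+\xi_k,\qquad M=\max_{k\ge0}Z_k,$$
and let $K$ be the smallest maximizer. Note that $M\le K$.

Ordering $\rho$ in every period produces a stationary leftover stock distributed as $M$ [3]. The average cost is therefore
$$f(\rho)=hJ(\rho)+b(\mu-\rho),\qquad J(\rho)=EM.$$
The function $J$ is convex, with $J(0)=0$ and left derivative $J'(\rho)=EK$. We write $f'=hJ'-b$.

**Lemma 2.** *Let $\rho$ be safe.*

*(a) $\mathbb P(Z_k>0)\le e^{-kd^2/2}$ and $\mathbb P(K\ge k)\le Ce^{-ck}$. The second bound also holds conditionally on any one demand.*

*(b) $E\xi_1^+\le J(\rho)\le\operatorname{Cov}(K,M)$.*

*(c) The rate $\bar\rho=\mu-3d$ is safe, and $J'(\bar\rho)\ge2\kappa$.*

*Proof.* By (3), $Ee^{d\xi_1}\le e^{-d^2/2}$. Conditioning on one demand replaces one such factor by at most $e^d$. Since $K=k\ge1$ implies $Z_k>0$, part (a) follows.

The first inequality in (b) holds because $M\ge\xi_1^+$. For the second, let $q=\mathbb P(M>0)<1$. The case $q=0$ is trivial. Otherwise, by the ladder decomposition [3], $(K,M)$ is a sum of $\Gamma$ i.i.d. pairs $(k_i,z_i)$ with $k_i\ge1$ and $z_i>0$. Here $\Gamma$ is independent of the pairs and $\mathbb P(\Gamma\ge j)=q^j$. Since $\operatorname{Var}\Gamma\ge E\Gamma$,
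$$\operatorname{Cov}(K,M)=E\Gamma\operatorname{Cov}(k_1,z_1)+\operatorname{Var}\Gamma\;Ek_1\,Ez_1\ge E\Gamma\;E[k_1z_1]\ge EM.$$

For (c), note that $3d<\sigma\le\mu$. The variable $M$ has the law of $(M+\xi)^+$, where $\xi$ is an independent increment. Taking means gives $\mu-\rho=E(M+\xi)^-\ge(1-q)\sigma$. Hence $EK\ge E\Gamma\ge\sigma/(\mu-\rho)-1$, which equals $2\kappa$ at $\bar\rho$. □

### 3.3 The Gap Between the Two Policies

**Theorem 3.** *There is a constant $W$ with the following property. For any $S\ge0$, let $\rho=\min\{r(S),\bar\rho\}$. Then:*

*(a) $g(S)-f(\rho)\ge-Ce^{-cm}$;*

*(b) if $J(\rho)\ge W/m$, then $g(S)-f(\rho)\ge cJ(\rho)^2$;*

*(c) if $H(S)\ge2W/m$, then $g(S)-f(\rho)\ge c/m^2$.*

The proof is in Appendix A. A greedy path, which walks to the maximum of $Z$ and then takes a long step, reproduces the constant-order cost. To do better, we start two greedy paths a short distance apart, follow them until they nearly meet or separate widely, and keep the better one.

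## 4. An Adaptive Algorithm

Theorem 3 shows where precise learning is needed. If the order rate matching $S^*$ lies well above a low quantile of demand, then constant orders have a cost advantage that pays for coarse learning. Precise learning is needed only in a band of rates of width $O(1/m)$, and it costs $O(\sqrt T)$ per unit of width.

### 4.1 Description of the Algorithm

The algorithm uses two routines, each started from an empty system.

**Routine DESCEND$(\rho_{\max},\theta)$.** The input $\theta:[0,\rho_{\max}]\to(0,\infty]$ is nonincreasing. Number the periods so that the first delivery occurs in period 1. For each rate $\rho$, define
$$X_0(\rho)=0,\qquad X_t(\rho)=(X_{t-1}(\rho)+\rho-D_t)^+ .$$
Let $A_t(\rho)=t-\max\{s\le t:X_s(\rho)=0\}$ be the time since that system was last empty, and put
$$G_t(\rho)=\sum_{s=1}^t\big(hA_s(\rho)-b\big),\qquad N(\rho)=\inf\{t\ge1:G_t(\rho)>\theta(\rho)\}.$$
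The quantity ordered for delivery in period $t$ is
$$\rho_t=\sup\{\rho\in[0,\rho_{\max}]:N(\rho)>t-m\}.$$

Since $A_s(\rho)$ is nondecreasing in $\rho$, the time $N(\rho)$ is nonincreasing. The sequence $\rho_t$ is also nonincreasing.

The routine needs only sales data. For $\rho\le\rho_t$ and $s\le t$, we have $X_{s-1}(\rho)+\rho\le I_s$, so $D_s$ may be replaced by $y_s$ in the recursion. Thus $\rho_{t+m}$ is determined by the sales through period $t$, which are known when it is ordered.

**Routine GRADIENT$(S_1,S_2)$.** Number the periods from the first order, and divide them into blocks of length $m$. Call $t\ge m$ a *stockout* if $X_t=0$. *Mark* a stockout if none of the preceding $\tau$ periods is marked. Let $\chi_j\in\{0,1\}$ be the number of marks in block $j$.

In block $j$, order up to $s_j$, ordering nothing if the position is higher. Here $s_1=S_1$, and $s_{j+1}$ is the projection onto $[S_1,S_2]$ of
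$$s_j-z_j/\sqrt T,\qquad\text{where }z_j=hm-(b+hm)\chi_j\in\{-b,hm\}.$$

**The algorithm.** Fix a constant $\gamma\in(0,1/4)$ so small that
$$\sum_{k\ge1}k\min\{3\gamma k,\,e^{-kd^2/2}\}\le\kappa.\tag{4}$$
The constants $C_0$, $\Lambda$ and $c_0\le\min\{d,\gamma\}$ are fixed in Section 4.3. Call the lead time *long* if $m\ge C_0\log T$, and *short* otherwise. Set $\varepsilon=\min\{d,\gamma\}$ in the long case and $\varepsilon=c_0/m^3$ in the short case.

*Step 1 (sampling).* Let $B=2/\varepsilon$ and $n_0=\lceil16\varepsilon^{-4}\log T\rceil$. Order $B$ in each of periods $1,\dots,n_0$. Then order nothing through period $T_0=\tau+n_0+\lceil4n_0B/\sigma^2\rceil$. If stock remains at the end of period $T_0$, never order again.

The $n_0$ delivery periods reveal $\min\{D_t,B\}$. Let $\hat F$ and $\hat\mu$ be the empirical distribution function and mean of these values, and set
$$\rho_{\max}=\min\{1,(\hat\mu-2d)^+\},\qquad a=\min\{x:\hat F(x)\ge2\gamma\}.$$

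*Step 2 (long lead time).* Run DESCEND with
$$\theta(\rho)=\begin{cases}\infty,&\rho\le a,\\ m+\sqrt T,&a<\rho\le a+\Lambda/m,\\ m,&\rho>a+\Lambda/m.\end{cases}$$

*Step 2 (short lead time).* Put $\varepsilon'=(2b+hm)\varepsilon$. Let $[S_1,S_2]$ be the set of levels in $[0,m+\kappa]$ at which $\hat g$ is within $2\varepsilon'$ of its minimum over that interval. If $S_2-S_1\le\Lambda$, run GRADIENT$(S_1,S_2)$. Otherwise run DESCEND with $\theta\equiv\sqrt T$.

Our main result is the following.

**Theorem 4.** *Under Assumption 1, there are constants $C_0$ and $C$, depending only on $b,h,\sigma$, such that for all $T>\tau\ge1$ the algorithm satisfies*
$$R(T)\le\begin{cases}C\left(\tau+\dfrac{\sqrt T}{\tau}\right),&\text{if }\tau+1\ge C_0\log T,\\[2mm] C\sqrt T,&\text{otherwise.}\end{cases}$$
*In particular, for all $T>\tau\ge1$,*
$$R(T)=O\left(\tau+\sqrt T\,\min\Big\{1,\frac{\log T}{\tau}\Big\}\right).$$

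### 4.2 Preliminary Results

We bound the cost of each routine separately.

**Lemma 5.** *Let $\rho_{\max}$ be safe, $0\le\rho^*\le\rho_{\max}$ and $n\le T$. The expected cost of DESCEND in its periods $1,\dots,n$ is at most*
$$nf(\rho^*)+O(m+\log^2T)+\int_{\{\rho\le\rho_{\max}:\,f'(\rho)>0\}}\theta(\rho)\,d\rho+C_1n\int_0^{\rho^*}\frac{d\rho}{\theta(\rho)}.$$
*The constants do not depend on $\theta$.*

*Proof.* **Decomposition by rates.** If deliveries were capped at $\rho$, the leftover stock would be
$$X_t^{[\rho]}=\max_{0\le k\le t}\sum_{s=t-k+1}^t\big(\min\{\rho_s,\rho\}-D_s\big).$$
Put $\Phi(\rho)=\sum_{t\le n}\big(hX_t^{[\rho]}-b\min\{\rho_t,\rho\}\big)$. Total sales equal total deliveries minus $X_n$, so the actual cost is
$$b\sum_{t\le n}D_t+\Phi(\rho_{\max})+bX_n .$$
Here $EX_n\le J(\rho_{\max})=O(1)$. The function $\Phi$ is continuous and piecewise linear, with $\Phi(0)=0$.

The zeros of $X_t(\rho)$ divide time into i.i.d. cycles. A cycle is longer than $k$ with probability at most $\mathbb P(Z_k>0)$. Thus the length $\beta$ of the longest of the first $T$ cycles satisfies $E\beta^2=O(\log^2T)$.

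On each sample path, two facts hold for almost every $\rho$. First, $\rho_s>\rho$ exactly when $s\le N(\rho)+\tau$. Second, the derivative of $X_t^{[\rho]}$ is the number of such periods $s\le t$ since the last zero of $X^{[\rho]}$.

Let $n(\rho)=\min\{N(\rho)+\tau,n\}$. For $t\le n(\rho)$ the derivative equals $A_t(\rho)$. Because $X^{[\rho]}\le X(\rho)$, it is nonzero for at most $\beta$ later periods, and it is at most $\beta$ in each. Therefore
$$\Phi'(\rho)\le G_{n(\rho)}(\rho)+h\beta^2.\tag{5}$$

**The cost of one rate.** Fix $\rho$, drop it from $G$ and $N$, and write $\phi=f'(\rho)$, so that $|\phi|\le C$. By time reversal, $EA_t(\rho)\to EK$. Hence the mean increment of $G$ over a cycle is $\phi$ times the mean cycle length.

Let $\nu\le T$ be a stopping time. Completing the cycle in progress changes $\nu$ and $G_\nu$ by $O(\beta^2)$. Wald's identity then gives
$$EG_\nu=\phi\,E\nu+O(\log^2T).\tag{6}$$

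Suppose $\phi>0$. We have $G_{N\wedge n}\le\theta(\rho)+h\beta$. Applying (6) at $N\wedge n$ and at $n(\rho)$ yields
$$EG_{n(\rho)}\le\theta(\rho)+O(m+\log^2T).\tag{7}$$

Suppose $\phi\le0$. Then (6) yields
$$EG_{n(\rho)}\le\min\big\{0,\;n\phi+n|\phi|\,\mathbb P(N<\infty)\big\}+O(\log^2T).\tag{8}$$

To bound this probability, take $\phi<0$. Within a cycle, the increments of $G$ increase until the last one, which equals $-b$. So $\sup_tG_t$ exceeds by at most $b$ the supremum of the random walk formed by $G$ at cycle ends.

Kingman's inequality [9] bounds the expected supremum of a random walk with negative drift by the step variance divided by twice the absolute drift. It follows that $E\sup_tG_t\le b+C/|\phi|$. By Markov's inequality,
$$|\phi|\,\mathbb P(N<\infty)\le C_1/\theta(\rho),$$
and this is trivially true for $\phi=0$ as well.

Now integrate (5) over $\rho$. Where $\phi>0$, use (7). Where $\phi\le0$, use the second entry of the minimum in (8) if $\rho\le\rho^*$, and the first otherwise. Since $nf(\rho^*)=nb\mu+n\int_0^{\rho^*}f'$, the lemma follows. □

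**Lemma 6.** *Suppose $S^*\in[S_1,S_2]\subseteq[0,m+\kappa]$ and $S_2-S_1\le\Lambda$. For $n\le T$, the expected cost of GRADIENT in its first $n$ periods is at most $ng(S^*)+O(\sqrt T+m^2)$.*

*Proof.* At a cost of $O(m)$, round $n$ up to a multiple $Lm$ of $m$. Each upward move of the level is at most $b/\sqrt T$. Hence $V=\sum_{j\le L}|s_{j+1}-s_j|$ satisfies
$$mV\le m(2bL/\sqrt T+\Lambda)=O(\sqrt T+m).\tag{9}$$

The projection inequality gives $z_j(s_{j+1}-S^*)\le\frac{\sqrt T}2[(s_j-S^*)^2-(s_{j+1}-S^*)^2]$. Summing over $j$,
$$\sum_{j\le L}z_j(s_j-S^*)\le\Lambda^2\sqrt T/2+(b+hm)V.\tag{10}$$

**Sales.** Trace (1) backward from $n$, taking a long step at each stockout encountered and a short step otherwise. Let the long steps have right endpoints $t_1'<\dots<t_k'$. Pricing the same path at level $S^*$ gives
$$Y_n\ge Y_n^{S^*}+\sum_i(P_{t_i'-\tau}-S^*).$$

The times $t_i'$ and the marked times $t_i$ are the greedy selections, from the right and from the left, of stockouts at least $m$ apart. Both selections have the maximum possible size $k$, and $t_i\le t_i'$. Moreover $t_i'\le t_i+\tau$, since otherwise $t_1,\dots,t_i,t_i',\dots,t_k'$ would be a larger selection.

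Thus $t_i'-\tau$ lies in the block of $t_i$ or in the preceding block. The position is never below the current level, so
$$Y_n\ge Y_n^{S^*}+\sum_{j\le L}\chi_j(s_j-S^*)-V.\tag{11}$$

**Excess position.** Let $e_t\ge0$ be $P_t$ minus the current level. It is at most the sum of the level reductions made since it was last zero.

Suppose a reduction takes effect in period $v$ and the excess stays positive through period $t>v+\tau$. Nothing is ordered in periods $v,\dots,t$, so the whole position is on hand from period $v+\tau$ through $t$. That position is positive and lies in $[S_1,S_2]$, which forces $D_{v+\tau}+\dots+D_{t-1}\le\Lambda$.

By (3), the conditional expected duration of the excess after any reduction is therefore $O(m)$. With (9), this gives $E\sum_{t\le n}e_t=O(\sqrt T+m)$.

By (2) and (11), the cost is at most
$$\Big[hnS^*+b\sum_{t\le n}D_t-(b+hm)Y_n^{S^*}\Big]+\sum_{j\le L}z_j(s_j-S^*)+h\sum_{t\le n}e_t+(b+hm)V+O(m^2).$$
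By Lemma 1, the bracket has mean at most $ng(S^*)+O(m^2)$. The bounds (9) and (10) finish the proof. □

### 4.3 Proof of Theorem 4

**Sampling.** Let $\mathcal E$ be the event that no stock remains after period $T_0$ and that $\sup_{x<B}|\hat F(x)-F(x)|\le\varepsilon^2/4$.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] bounds the probability of a uniform error above $\eta$ by $2e^{-2n_0\eta^2}$. Together with (3), it gives $\mathbb P(\mathcal E^c)\le3T^{-2}$.

We have $\mathbb P(D\ge B)\le B^{-2}$ and $E(D-B)^+\le1/B$. So on $\mathcal E$, both $\sup|\hat F-F|$ and $\int|\hat F-F|$ are at most $\varepsilon$. Consequently,
$$\bar\rho\le\rho_{\max}\le\mu-d,\qquad\mathbb P(D\le a)\ge\gamma,\qquad\mathbb P(D<a)\le3\gamma.\tag{12}$$

The periods before the first delivery of Step 2 have expected cost $O(m+(n_0B)^2)$. The stock is always $O(T+n_0B)$, so the later periods contribute $O(n_0B)$ to the expectation on $\mathcal E^c$.

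In both the long and the short case, $n_0B$ is at most a constant times a fixed power of $\log T$. Any such power is $O(T^{1/4})$, and
$$T^{1/4}\le m+\sqrt T/m.$$
These costs, and the $\log^2T$ term of Lemma 5, therefore fit within the claimed bounds. Since $g(S^*)\ge0$, it remains to bound the regret of Step 2 on $\mathcal E$. The demands in Step 2 are independent of Step 1.

**Long lead times.** For $\rho\le\min\{a,\rho_{\max}\}$, the event $Z_k>0$ requires one of $k$ demands to be below $a$. By (12), Lemma 2(a) and (4),
$$J'(\rho)\le\sum_kk\,\mathbb P(Z_k>0)\le\kappa .$$
Thus $f'\le0$ wherever $\theta=\infty$.

Apply Lemma 5 with $\rho^*=\min\{r(S^*),\bar\rho\}$, and put $\delta=\rho^*-a$. The first integral is at most $m+\Lambda\sqrt T/m$. In the second, the band $(a,a+\Lambda/m]$ contributes at most $C_1\Lambda\sqrt T/m$. The regret over the $n$ delivery periods of Step 2 is therefore at most
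$$O(m+\log^2T)+(1+C_1)\Lambda\frac{\sqrt T}m+n\Big[\frac{C_1\delta}m\,\mathbf 1\{\delta>\Lambda/m\}-\big(g(S^*)-f(\rho^*)\big)\Big].\tag{13}$$

If $\delta\le\Lambda/m$, Theorem 3(a) bounds the last term by $CTe^{-cm}$. We choose $C_0$ so that $Te^{-cm}\le1$.

If $\delta>\Lambda/m$, then $J(\rho^*)\ge E(\rho^*-D)^+\ge\gamma\delta$. Provided $\Lambda\ge W/\gamma$, Theorem 3(b) gives
$$g(S^*)-f(\rho^*)\ge c\gamma^2\delta^2\ge c\gamma^2\Lambda\,\delta/m.$$
Neither this $c$ nor $C_1$ depends on $\Lambda$. For large $\Lambda$, the bracket in (13) is thus nonpositive. This proves the first bound.

**Short lead times.** By Lemma 1, $[S_1,S_2]$ is an interval containing $S^*$, and $g\le g(S^*)+4\varepsilon'$ on it. If its length is at most $\Lambda$, Lemma 6 gives regret $O(\sqrt T+m^2)=O(\sqrt T)$.

Otherwise, the identity $(b+hm)H(S)=mg(S)-mb\mu+bS$ and the bound $H(S_1)\ge0$ give
$$(b+hm)H(S_2)\ge b\Lambda-4m\varepsilon'.$$
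Here $\varepsilon'\le(2b+h)c_0/m^2$, so $H(S_2)\ge2W/m$ when $\Lambda$ is large. Theorem 3(c) then supplies a rate $\rho^*\le\bar\rho$ with
$$f(\rho^*)\le g(S_2)-c/m^2\le g(S^*)+4\varepsilon'-c/m^2\le g(S^*),$$
provided $c_0$ is small. Lemma 5 with $\theta\equiv\sqrt T$ gives regret $O(m+\sqrt T)=O(\sqrt T)$. □

### 4.4 Lower Bounds

The next theorem, proved in Appendix B, shows that both terms of Theorem 4 are needed. It also shows that the dispersion condition in Assumption 1 cannot be dropped from a uniform bound.

**Theorem 7.** *Consider any policy, even one that observes demand.*

*(a) Let $\sigma\le bh/(2(b+h)^2)$ and $T>\tau\ge1$. For some demand satisfying Assumption 1,*
$$R(T)\ge c\left(\tau+\frac{\sqrt T}{\tau\sqrt{\log(\tau+1)}}\right).$$

*(b) Let $m$ exceed a constant depending on $b$ and $h$, and let $T\ge m^5$. For some $\{0,1\}$-valued demand with $E(D-\mu)^+$ of order $m^{-2}$, we have $R(T)\ge c\sqrt{T/\log m}$. Here $c$ depends only on $b$ and $h$.*

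### 4.5 Remarks

*No prior information.* Huh et al. [7] ask whether their upper bound $\overline M$ can be removed. For demand with finite variance, no prior bound is needed. Given any $\omega(T)\to\infty$, run the algorithm with $u=k$ and $\sigma=k^{-2}$. Let $k=k(T)\to\infty$ so slowly that the constant in the last display of Theorem 4, in the original units, is eventually at most $\omega(T)$. Every nonconstant demand with finite variance satisfies Assumption 1 for all large $k$. For such a demand and all large $T$, uniformly in $\tau<T$,
$$R(T)\le\omega(T)\big(\tau+\tau^{-1}\sqrt T\log T\big).$$

*What the algorithm learns.* The benchmark and the regret are those of [7], but our inventory positions need not converge to $S^*$. The freedom to use constant orders is what our proof exploits. We make no claim of the same regret against the unrestricted optimal policy.

*Other differences from [7].* Our algorithm starts from an empty system, takes $T$ as an input, and requires a finite second moment. We have not optimized the constants.

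## 5. Conclusion

Under Assumption 1, the minimax regret against the best base-stock policy is $\tau+\sqrt T/\tau$ up to logarithmic factors. For a given horizon, this rate decreases with the lead time until $\tau$ reaches $T^{1/4}$.

Two gaps remain. For $\tau+1\ge C_0\log T$, our upper and lower bounds differ by a factor $O(\sqrt{\log(\tau+1)})$. For shorter lead times they differ by a further factor $\tau=O(\log T)$. In particular, the best coefficient of $\sqrt T$ for fixed $\tau$ and $T\to\infty$ remains open.

## Appendix A. Proof of Theorem 3

Fix $S$ and $\rho=\min\{r(S),\bar\rho\}$. Abbreviate $r=r(S)$, $H=H(S)$ and $J=J(\rho)$, and define
$$\Delta=H-J-(r-\rho)J'(\rho).$$
Either $r=\rho$ or $J'(\rho)\ge2\kappa$, so $0\le2\kappa(r-\rho)\le H-J-\Delta$. Hence
$$g(S)-f(\rho)=h\big[H-J-\kappa(r-\rho)\big]\ge\tfrac h2(H-J+\Delta)\ge h\Delta.\tag{14}$$
We bound $\Delta$ from below by constructing paths.

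The *reward* of a path is the sum of $\xi_{x+1}$ over its short steps $x\to x+1$. Suppose an infinite path from 0 consists of i.i.d. pieces. Let a piece have $\nu\ge1$ long steps, $n$ short steps and reward $\Xi$, all integrable. Its length is $m\nu+n$ and its cost is $S\nu+\rho n-\Xi$.

By the law of large numbers, $r$ is at most the ratio of mean cost to mean length. Equivalently,
$$H\,E\nu\ge E\Xi+(r-\rho)En.\tag{15}$$

Fix an integer window $w\ge1$. Let $M_x=\max_{0\le i\le w}(Z_{x+i}-Z_x)$, with smallest maximizer $K_x$. A *greedy move* from $x$ takes $K_x$ short steps and then one long step. Its reward is $M_x$.

We have $0\le M_0\le K_0\le K$, and $(K_0,M_0)=(K,M)$ when $K\le w$. By Lemma 2(a),
$$|EM_0-J|+|EK_0-J'(\rho)|+|\operatorname{Cov}(K_0,M_0)-\operatorname{Cov}(K,M)|\le Ce^{-cw}.\tag{16}$$

**Lemma A.1.** *There are constants $k\in\mathbb N$ and $W_0$ such that, if $wJ\ge W_0$ and $\ell\ge k$, then*
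$$E\big[(K_\ell-K_0)(M_\ell-M_0)\big]\ge J.$$

*Proof.* The left side equals
$$2\operatorname{Cov}(K_0,M_0)-\operatorname{Cov}(K_\ell,M_0)-\operatorname{Cov}(K_0,M_\ell).$$
By Lemma 2(b) and (16), the first term is at least $2J-Ce^{-cw}$. Since $J\ge W_0/w$, this is at least $3J/2$ when $W_0$ is large.

Define $(\tilde K,\tilde M)$ like $(K_0,M_0)$, but with window $\min\{\ell,w\}$. This pair is independent of $(K_\ell,M_\ell)$. It is coordinatewise at most $(K_0,M_0)$, with equality unless $K_0>\ell$. The two cross covariances are therefore at most $E[K_\ell M_0;K_0>\ell]$ and $E[K_0M_\ell;K_0>\ell]$.

Put $K^*=\max\{K_0,K_\ell\}$, and note that $M_x\le\sum_{i\ge1}\xi_{x+i}^+\mathbf 1\{K_x\ge i\}$. Taking $x=0$ or $x=\ell$, each of the two expectations is at most
$$\sum_{i\ge1}E\big[\xi_{x+i}^+K^*\mathbf 1\{K^*\ge\max(i,\ell)\}\big]\le E\xi_1^+\sum_{i\ge1}Ce^{-c\max(i,\ell)}\le CJe^{-c\ell}.$$
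Here we conditioned on $\xi_{x+i}$ and used parts (a) and (b) of Lemma 2. Choose $k$ so that the last bound is at most $J/4$ for $\ell\ge k$. □

**Proof of (a).** Take $w=m$, and let each piece be one greedy move. A move from $x$ inspects only $D_{x+1},\dots,D_{x+m}$ and ends at or beyond $x+m$, so the pieces are i.i.d. Since $0\le r-\rho\le1$, (15) and (16) give $\Delta\ge-Ce^{-cm}$. Now apply (14).

**Proof of (b).** Let $J\ge W/m$ and $w=\lfloor W/(2J)\rfloor$, so that $2w\le m$. Since $J\le C$, a large $W$ ensures that $w\ge4k$ and $wJ\ge W/4\ge W_0$.

*Two walkers.* A rear walker starts at 0. A front walker first takes $2k$ short steps from 0. In each round, both make one greedy move. Let $\ell_j$ be the front position minus the rear position after $j$ rounds, so that $\ell_0=2k$. Stop at the first round $\nu$ with $\ell_\nu\notin[k,w]$.

The rear walker never overtakes the front one, because $x\le x'$ implies $x+K_x\le x'+K_{x'}$. This is clear if $x+K_x\le x'$. Otherwise $x+K_x$ lies in the window of $x'$, and $Z$ is strictly smaller at every point of $[x',x+K_x)$. It follows that $0\le\ell_\nu\le2w$.

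When the rear walker is at $x$, the round inspects only demands with indices in $(x,x+2w]$, and both walkers finish at or beyond $x+m$. The initial $2k$ steps use only demands inspected in the first round. So each round is driven by fresh demands, as is any continuation from either endpoint.

*Two martingales.* Let $U_j$ be the front walker's greedy reward minus the rear walker's, summed over the first $j$ rounds. Up to time $\nu$, both $\ell_j$ and $U_j$ are martingales with increments bounded by $w$. By Lemma A.1, their increments have conditional covariance at least $J$.

The increments of $\ell_j$ have conditional variance at most a constant $C_2$, by Lemma 2(a). That variance is at least $J^2/w^2$, by the Cauchy–Schwarz inequality. Since $\ell_{j\wedge\nu}$ is bounded, $E\nu<\infty$. Optional stopping gives
$$E\ell_\nu=2k,\qquad\operatorname{Var}\ell_\nu\le C_2E\nu,\qquad E[U_\nu\ell_\nu]\ge J\,E\nu.$$

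Also $(\ell_\nu-k)(\ell_\nu-w)\ge0$, so $\operatorname{Var}\ell_\nu\ge k(w-2k)\ge kw/2$. Therefore
$$J\,E\nu\ge kW/(8C_2).\tag{17}$$

*Keeping the better path.* The front walker's total reward exceeds the rear walker's by $\Theta=Z_{2k}+U_\nu$. Since $Z_{2k}$ is known after the first round,
$$E[Z_{2k}\ell_\nu]=E[Z_{2k}\ell_1]\ge-C_3 .$$
The inequality follows from Cauchy–Schwarz, $ED^2\le1$ and $0\le\ell_1\le2k+K_{2k}$. The constant $C_3$ does not depend on $W$. By (17), for large $W$,
$$2w\,E\Theta^+\ge E[\Theta\ell_\nu]\ge J\,E\nu-C_3\ge\tfrac12J\,E\nu.$$

Let a piece be the front walker's path if $\Theta>0$, and the rear walker's path otherwise. Repeat the construction from its endpoint. Both paths have $\nu$ long steps, and the front path has $\ell_\nu\ge0$ more short steps. Wald's identity for the rear walker gives
$$E\Xi=E\nu\,EM_0+E\Theta^+,\qquad En\ge E\nu\,EK_0.$$

By (15) and (16), $\Delta\ge J/(4w)-Ce^{-cw}$. Since $J/(4w)\ge W/(16w^2)$, a large $W$ yields
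$$\Delta\ge J/(8w)\ge J^2/(4W).$$
Part (b) now follows from (14).

**Proof of (c).** If $J\ge W/m$, use (b). Otherwise $H-J\ge W/m$. By (14) and the bound on $\Delta$ from the proof of (a),
$$g(S)-f(\rho)\ge\tfrac h2\big(W/m-Ce^{-cm}\big)\ge hW/(4m)$$
when $W$ is large. □

## Appendix B. Proof of Theorem 7

Both parts use the following change of measure.

**Lemma B.1.** *Let $p\in(0,1)$, $v=p(1-p)$ and $k=\lceil3\log(8m)\rceil$. Suppose $Tv\ge k$, and put $\epsilon=\sqrt{v/(32kT)}$. Let $E_\pm$ denote expectation for $T$ independent Bernoulli$(p\pm\epsilon)$ observations. Then $\epsilon\le v/2$, and every possibly randomized statistic $U\in[0,mT]$ satisfies $E_-U\ge T/4$ or $E_+U\le3T/4$.*

*Proof.* The hypothesis gives $\epsilon\le v/(4k)$. The likelihood ratio of one observation is $1+x$, where $E_-x=0$, $|x|\le4\epsilon/v\le1/k$ and $E_-x^2\le8\epsilon^2/v$.

Since $e^z\le1+z+z^2$ for $z\le1$, the full likelihood ratio $\mathcal L$ satisfies $E_-\mathcal L^k\le\exp(8Tk^2\epsilon^2/v)=e^{k/4}$. Hence
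$$\mathbb P_+(\mathcal L>2)\le2^{1-k}e^{k/4}\le1/(4m).$$
It follows that $E_+U\le2E_-U+T/4$, which proves the claim. □

**Proof of (a).** Put $p=h/(b+h)$, so that $\sigma\le v/2$. It suffices to obtain each of the two terms from some admissible demand.

First let $D=(1+D')/2$, with $D'$ Bernoulli$(p)$. This demand satisfies Assumption 1. Every period costs at least $bp/2$ in expectation, which is the minimal newsvendor cost. Moreover $r(m/2)=1/2$, so $g(m/2)=bp/2$. The first $\tau$ periods have no stock and cost an additional $b/2$ each. Thus $R(T)\ge b\tau/2$.

If $Tv<k$, the second term is $O(1)$ and we are done. Otherwise let $D$ be Bernoulli$(p_\pm)$, where $p_\pm=p\pm\epsilon$. Both laws satisfy Assumption 1. Given $I_t$, the expected cost of period $t$ is at least
$$bp_\pm\mp(b+h)\epsilon\min\{I_t,1\},$$
with equality when $I_t\le1$.

Under $p_-$, we have $g(0)=bp_-$. Under $p_+$ and level 1, the single unit alternates between $\tau$ periods off the shelf and a mean of $1/p_+$ periods on it. It is on the shelf at least a fraction $1/m$ of the time, so $g(1)\le bp_+-(b+h)\epsilon/m$.

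With $U=m\sum_{t\le T}\min\{I_t,1\}$, the two regrets therefore satisfy
$$R_-\ge\frac{(b+h)\epsilon}mE_-U,\qquad R_+\ge\frac{(b+h)\epsilon}m(T-E_+U).$$
By Lemma B.1, one of them is at least $(b+h)\epsilon T/(4m)$, which has the required order.

**Proof of (b).** Let $D=0$ with probability $p$, and $D=1$ otherwise. Call $t$ *aligned* if the run of unit demands starting at $t$ has length a positive multiple of $m$. This event is independent of $P_t$ and has probability
$$\lambda(p)=\Big(\sum_{i=1}^m(1-p)^{-i}\Big)^{-1}.$$

The windows $[t,t+\tau]$ of aligned periods are disjoint. By (1), at least $(m-P_t)^+$ sales are lost in each. Put $U=\sum_{t\le T-\tau}(m-P_t)^+$ and $\psi(p)=(b+hm)\lambda(p)-h$. Expected lost sales are at least $\lambda(p)EU$, and $\sum_{t\le T-\tau}P_t\ge m(T-\tau)-U$. By (2), the expected cost is at least
$$hmpT+\psi(p)\,EU-hm^2.$$

At level $m$, a long step never saves anything, so $r(m)=\mu$ and $g(m)=hmp$. At level $m-1$, a long step saves one unit when it spans $m$ unit demands, and saves nothing otherwise. Aligned windows pack each run optimally, so $r(m-1)=\mu-\lambda(p)$ and $g(m-1)=hmp+\psi(p)$.

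The function $\psi$ vanishes at the point $p_0$ where $\sum_{i\le m}(1-p_0)^{-i}=m+\kappa$, and $p_0\sim2\kappa/m^2$. For large $m$, we have $\psi'\le-cm$ on $[p_0/2,2p_0]$.

Apply Lemma B.1 at $p_0$ to the indicators of zero demand. Then $\epsilon$ has order $1/(m\sqrt{T\log m})$. Comparing with level $m$ under $p_0-\epsilon$, and with level $m-1$ under $p_0+\epsilon$, gives
$$R_-\ge\psi(p_0-\epsilon)E_-U-hm^2,\qquad R_+\ge|\psi(p_0+\epsilon)|(T-E_+U)-hm^2.$$
One of these is at least $cm\epsilon T-hm^2$. For $T\ge m^5$ and large $m$, this is at least $c\sqrt{T/\log m}$. □
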